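# Sharp Error Bounds for Nested Treecodes Built from Sampled Kernel Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treecode replaces the off-diagonal blocks of an $N\times N$ kernel matrix by low-rank factors that are nested along a tree. March, Xiao, Tharakan, Yu and Biros stated an error bound for the treecode ASKIT in which the sampling and compression errors are both multiplied by the depth of the tree.

We determine the best error that a nested treecode can achieve. Suppose that the tree has $n$ leaves, and that each off-diagonal block column is within $\varepsilon$ of a rank-$s$ matrix of coherence at most $\mu s/N$. We give a method that samples $O(\ell)$ kernel entries per point, has rank at most $(k+0.01)s$, and has spectral-norm error
$$O\big(\sqrt{N/\ell}+k\min(\mu,n)^{1/(2k)}+\log n\big)\,\varepsilon .$$
For each fixed $k$, all three terms are necessary. With $k=1$ and $\ell\le\sqrt N$, the depth factor and the compression term both disappear from the earlier bound. With access to all entries, rank $ks$ lowers the known factor $\sqrt n$ for nested approximation to $k\,n^{1/(2k)}$. The lower bounds also show that the earlier bound fails for some large sample sizes.

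## 1. INTRODUCTION

Points $x_1,\dots,x_N$ and a symmetric kernel $\mathcal K$ define the matrix
$$K_{ij}=\mathcal K(x_i,x_j).\tag{1}$$
A treecode arranges the points in a binary tree with $n=N/m$ leaves of size $m$. It then compresses, for each node $\alpha$, the block $G_\alpha$ of interactions between $\alpha$ and all other points. The summary of a node is formed from the summaries of its children, which keeps the storage linear in $N$. We ask how much accuracy is lost by this nesting, and how much by reading only a small part of $K$.

**Motivation.** ASKIT [11] compresses each block to rank $s$ using $\ell$ sampled rows. Theorem 2 of March et al. [12] states that its output satisfies
$$\|K-\tilde K\|\le\Big\{2+\sqrt{1+6\tfrac{N-m}{\ell}}+\sqrt{1+ms(m-s)}+\sqrt{1+2s^3}\,\log n\Big\}\log n\;\gamma\,\sigma_{s+1}(K).\tag{2}$$
Here $\gamma=\max_\alpha\sigma_{s+1}(G_\alpha)/\sigma_{s+1}(K(:,\alpha))$, so that $\sigma_{s+1}(G_\alpha)\le\gamma\sigma_{s+1}(K)$ for every node. The authors report errors well below (2). This leaves open which of its factors are needed.

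**Contributions.** We construct a nested treecode in which sampling, nesting and depth each contribute one additive term to the error (Theorem 3). We prove a lower bound for each term (Theorem 5). The table compares orders of magnitude for $m=\Theta(s)$, with $\varepsilon=\gamma\sigma_{s+1}(K)$ and $\mu$ the normalized coherence of §2.1.

| | rank | entries read | error$/\varepsilon$ |
|---|---|---|---|
| stated in [12] | $s$ | $N\ell$ | $\sqrt{N/\ell}\,\log n+s^{3/2}\log^2n$ |
| here, $\ell\le\sqrt N$ | $1.01s$ | $N\ell$ | $\sqrt{N/\ell}$ |
| here, general | $(k+0.01)s$ | $N\ell$ | $\sqrt{N/\ell}+k\min(\mu,n)^{1/(2k)}+\log n$ |
| Kressner et al. [9] | $s$ | $N^2$ | $\sqrt n$ |
| here | $ks$ | $N^2$ | $k\min(\mu s,n)^{1/(2k)}+\log n$ |

The term with exponent $1/(2k)$ has no counterpart in (2). It cannot be dropped, so (2) does not hold in the generality in which it is stated (§4.1). None of our proofs uses (2).

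**Related work.** The closest spectral-norm result is due to Kressner, Massei and Robol [9, Theorem 4.7]. If all block rows and columns are within $\varepsilon$ of rank $s$, they obtain a hierarchically semiseparable (HSS) matrix of rank $s$ within $\sqrt{4n-4}\,\varepsilon$ of $K$. We show that this order is sharp at rank $s$, and we find the exponent at every multiple of $s$.

Amsel et al. [1] and Yesypenko [16] prove Frobenius-norm bounds relative to the best HSS or $\mathcal H^2$ approximation. Their algorithms use products with $K$, which are the operations that a treecode is meant to provide. Chiu and Demanet [4] analyze uniform sampling for a single incoherent block. Our first step adapts their argument to unequal sampling rates.

We borrow several other tools. Algorithm 2 combines the golfing scheme of Gross [7] with the leverage-based entry sampling of Chen et al. [3]. Geometric weights on the blocks of ancestors come from $\mathcal H^2$ compression [2]. Indefinite quadratic forms are a classical tool for spectral-norm approximation [15]. We also use sub-Gaussian mean estimation [10, 6] and Assouad's method [14]. The new parts are the division of the tree into $k$ stages, the sampling design that keeps noise from accumulating in the tree, and the example showing that the resulting exponent is optimal.

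**Limitations.** The upper bounds concern a modified treecode, which stores its far-field factors. As in the analysis of [12], the tree is balanced and only interactions within a leaf are exact. The fast algorithm needs a rank slightly above $ks$. At rank exactly $ks$ we obtain the optimal sampling term only without a bound on running time. For growing $k$, the upper and lower bounds on the nesting term differ by $O(k^{3/2})$. Constants are not optimized, and we report no experiments.

**Notation.** The tree is complete, with depth $L\ge1$, $n=2^L$ leaves, and $m\ge s$ points per leaf. A node at level $d$ is a set of $q_d=N2^{-d}$ indices. For a non-root node $\alpha$ at level $d$, its sibling is $\alpha'$, and its ancestors at levels $1,\dots,d$ are $\alpha_1,\dots,\alpha_d=\alpha$. We put
$$G_\alpha=K(\alpha^c,\alpha),\qquad M_\alpha=K(\alpha',\alpha).$$
Thus $M_{\alpha'}=M_\alpha^T$, and $G_\alpha$ is obtained by stacking the blocks $M_{\alpha_j}(:,\alpha)$ for $j\le d$. For a subspace $\mathcal V$, we write $\mathcal V|_\alpha$ for the restrictions of its vectors to $\alpha$. Unmarked matrix norms are spectral, and $C,C_0,C_1$ are absolute constants.

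## 2. METHODOLOGY

We first describe the matrices and approximations under study, and then the algorithm.

### 2.1 Nested Treecodes

**Inputs.** For $\mu\ge1$ and $\varepsilon>0$, let $\mathcal C(s,\mu,\varepsilon)$ be the class of symmetric matrices with the following property. For each non-root node $\alpha$ there is a matrix $U_\alpha$ with at most $s$ orthonormal columns such that
$$\|(I-U_\alpha U_\alpha^T)G_\alpha\|\le\varepsilon,\qquad\max_i\|U_\alpha(i,:)\|^2\le\mu s/N.\tag{3}$$
In particular, $\sigma_{s+1}(G_\alpha)\le\varepsilon$. The choice $\mu=N/s$ makes the second condition vacuous.

In the setting of [12], $U_\alpha$ holds the $s$ leading left singular vectors, and the *coherence* $\zeta$ bounds their squared row norms. Then (3) holds with $\mu=N\zeta/s$ and $\varepsilon=\gamma\sigma_{s+1}(K)$.

**Outputs.** A matrix $\tilde K$ has *nested rank* at most $r$ if there are subspaces $\mathcal V_\alpha\subseteq\mathbb R^\alpha$ of dimension at most $r$, one for each non-root node, such that

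- the rows of $\tilde K(\alpha',\alpha)$ lie in $\mathcal V_\alpha$, and
- $\mathcal V_\alpha|_\beta\subseteq\mathcal V_\beta$ for each child $\beta$ of $\alpha$.

The version of ASKIT analyzed in [12] has nested rank at most $s$: take $\mathcal V_\alpha$ to be the row space of the map from weights to skeleton weights. A symmetric matrix of nested rank $r$ is an HSS matrix. Apart from its leaf diagonal blocks, it can be stored and applied at cost $O(Nr)$.

### 2.2 A Staged Treecode

The parameters are $s,\mu,\varepsilon,\ell$, an integer $1\le k\le L$, a rank allowance $\theta\in(0,1)$, and a failure probability $\delta\in(0,1)$. The target rank is $\lfloor(k+\theta)s\rfloor$. We may assume $\theta\ge1/(2s)$, since raising $\theta$ to that value does not change the target.

Level $d$ is *sampled* if $q_d>\ell$, and *dense* otherwise. Put
$$\Lambda=\ln\frac{8N}\delta,\qquad D=\min\Big\{L,\Big\lceil\log_2\frac{192\mu}\theta\Big\rceil\Big\},\qquad\eta_d=\begin{cases}24\cdot2^{-d/8}\sqrt{N/\ell}\;\varepsilon,&d\text{ sampled},\\0,&d\text{ dense}.\end{cases}$$

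**Algorithm 1** StagedTreecode

1. Compute a local basis $W_\alpha\in\mathbb R^{q_d\times s}$ for each node.
2. Compute a rank-$s$ approximation $\hat M_\alpha$ of each $M_\alpha$.
3. On levels $d\le D$, compute an estimate $T_\alpha$ of $W_{\alpha'}^TM_\alpha$.
4. Compute subspaces $\mathcal Z_\alpha$ in an upward pass.
5. Compute the nested subspaces $\mathcal V_\alpha$ in a downward pass.

On a dense level we read $M_\alpha$ and compute one SVD for each pair of siblings. Then $W_\alpha$ and $W_{\alpha'}$ hold its $s$ leading right and left singular vectors, $\hat M_\alpha=\hat M_{\alpha'}^T$ is the truncated SVD, and $T_\alpha=W_{\alpha'}^TM_\alpha$. The next three paragraphs describe steps 1–3 on a sampled level $d$.

**Sampling targets.** Node $\alpha$ picks each point of $\alpha'$ independently with probability
$$p_d=2^{3d/4}\ell/N<1.$$
Let $R_\alpha$ be the set of points picked by $\alpha_1,\dots,\alpha_d$. The basis $W_\alpha$ holds the $s$ leading right singular vectors of $K(R_\alpha,\alpha)$. With these rates, both the cost and the error decrease geometrically in $d$.

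**Coupling siblings.** For one node in each pair of siblings, let $B=\mathrm{Couple}(M_\alpha,W_{\alpha'},W_\alpha,2^{d/4})$. Set $\hat M_\alpha=\hat M_{\alpha'}^T=W_{\alpha'}BW_\alpha^T$.

**Algorithm 2** Couple$(M,V,W,a)$, where $M$ is $q\times q$ and $V,W$ have rows $v_i^T,w_j^T$

1. Select $s$ rows $\mathcal I$ of $V$ and $s$ rows $\mathcal J$ of $W$ by strong rank-revealing QR. Set $B=V(\mathcal I,:)^{-1}M(\mathcal I,\mathcal J)W(\mathcal J,:)^{-T}$.
2. For $t=\lceil\log_2 2q\rceil,\dots,2,1$, draw a fresh set $\Omega$ that contains each pair $(i,j)$ independently with probability
$$\pi_{ij}=\min\Big\{1,\ 150\Lambda\Big(\|v_i\|^2\|w_j\|^2+\frac{\|v_i\|^2+\|w_j\|^2}{2^ta}\Big)\Big\},$$
and add $\sum_{(i,j)\in\Omega}\pi_{ij}^{-1}(M_{ij}-v_i^TBw_j)\,v_iw_j^T$ to $B$.
3. Return $B$.

**Spreading the noise.** The error in $\hat M_\alpha$ may be concentrated on one descendant of $\alpha$, which would raise the rank there. Step 3 produces an estimate whose error is evenly spread. It uses the following result of Lugosi and Mendelson [10], in the efficient form of Depersin and Lecué [6]. From $t\ge C_0\Lambda$ independent copies of a random vector in $\mathbb R^g$ with covariance $\Sigma$, one can estimate the mean with squared error at most
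$$C_0(\operatorname{tr}\Sigma+\Lambda\|\Sigma\|)/t,\tag{4}$$
with probability at least $1-e^{-2\Lambda}$. The cost is $(t+\Lambda^2)g$ up to logarithmic factors. We take $C_0\ge1$ and put $C_1=145C_0$.

Let $V=W_{\alpha'}$ have rows $v_i^T$, and let $H=M_\alpha-\hat M_\alpha$. Draw $t_d=\lceil2^{-d/4}\ell+C_0\Lambda\rceil$ independent indices $i\in\alpha'$ with probabilities $\|v_i\|^2/s$. For each level-$D$ node $\lambda\subseteq\alpha$, apply the estimator to the matrices
$$\xi=s\|v_i\|^{-2}\,v_iH(i,\lambda),\tag{5}$$
whose mean is $V^TH(:,\lambda)$. Add $V^T\hat M_\alpha(:,\lambda)$ to the result to obtain $T_\alpha(:,\lambda)$.

**Upward pass.** Divide the levels $1,\dots,D$ into at most $k$ consecutive *stages*, each with at most $\lceil D/k\rceil$ levels. Let $\underline d$ and $\overline d$ be the first and last levels of the stage containing $d$. For $\alpha$ at level $d\le D$, define
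$$\tau_d=2\cdot2^{(\overline d-d)/2}\varepsilon+\frac{14\sqrt{C_1}}\theta\,2^{d/16}\eta_d,\qquad A_\alpha=\sum_{j=\underline d}^d\frac{2^{d-j}}{\tau_j^2}\,T_{\alpha_j}(:,\alpha)^TT_{\alpha_j}(:,\alpha).\tag{6}$$
We choose $\mathcal Z_\alpha\subseteq\mathbb R^\alpha$ to be a subspace of largest dimension on which $I-A_\alpha$ is positive definite. If $d<\overline d$, we require it to contain $\mathcal Z_{\mathtt l}\oplus\mathcal Z_{\mathtt r}$, where $\mathtt l,\mathtt r$ are the children of $\alpha$. The construction is given in §6.2. For $d>D$, set $\mathcal Z_\alpha=\mathbb R^\alpha$.

**Downward pass.** Let $e_d=\lfloor2^{-d'/8}\theta s/48\rfloor$, where $d'=d$ for $d\le D$ and $d'=d-D$ otherwise. Starting from the zero space at the root, set
$$\mathcal V^0_\alpha=\mathcal V_{\mathrm{parent}(\alpha)}|_\alpha+\mathcal Z_\alpha^\perp,\qquad\mathcal V_\alpha=\mathcal V_\alpha^0+\mathcal Y_\alpha.\tag{7}$$
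Write $P_\alpha^0$ and $P_\alpha$ for the orthogonal projectors onto these two spaces. The space $\mathcal Y_\alpha$ is spanned by the $e_d$ leading right singular vectors of $\hat M_\alpha(I-P^0_\alpha)$.

The output is the symmetric matrix with exact leaf diagonal blocks and $\tilde K(\alpha',\alpha)=P_{\alpha'}\hat M_\alpha P_\alpha$.

**Complexity.** The table gives expected orders of cost, excluding the leaf diagonal blocks. The row for ASKIT assumes $m=\Theta(s)$. The second row is proved in §6.3.

| | storage | entries read | construction | product |
|---|---|---|---|---|
| ASKIT | $Ns$ | $N\ell$ | $N\ell s$ | $NsL$ |
| Algorithm 1 | $Nks$ | $N\ell$ | $N\ell^2\operatorname{polylog}(N/\delta)$ | $Nks$ |

## 3. THEORY

We bound the errors from sampling and from nesting separately, and then combine them. In Theorems 1–3 we assume
$$K\in\mathcal C(s,\mu,\varepsilon),\qquad\min\{N/2,\ 8\mu s\Lambda\}\le\ell\le N.\tag{8}$$
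For $m=O(s)$, this is the order of the sample size in [12, Theorem 1] after a union bound over the nodes. That condition is printed with the number of columns in place of the number of rows. The number of rows is needed, as a block with one nonzero row shows.

**Error due to sampling.** Steps 1–3 contain all the randomness.

**THEOREM 1.** *With probability at least $1-\delta$, the following hold for every level $d$ and every node $\alpha$ at that level.*

*(i) $\|M_\alpha-\hat M_\alpha\|$ is at most $\eta_d$ if $d$ is sampled, and at most $\varepsilon$ if $d$ is dense.*

*(ii) If $d\le D$, then for every level-$D$ node $\lambda\subseteq\alpha$, the matrix $F_\alpha=T_\alpha-W_{\alpha'}^TM_\alpha$ satisfies*
$$\|F_\alpha(:,\lambda)\|_F^2\le C_1\theta^{-1}2^{d-D}s\,\eta_d^2.$$

**Error due to nesting.** Within a stage, the truncation error can grow by a factor $\sqrt2$ per level. Beginning a new stage stops this growth and costs $s$ more dimensions. Below level $D$, a node is too small to support much of an incoherent basis, so few further dimensions are needed.

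**THEOREM 2.** *If (i) and (ii) hold, then $\tilde K$ has nested rank at most $(k+\theta)s$, and*
$$\|K-\tilde K\|\le C\Big(\theta^{-1}\sum_d2^{d/16}\eta_d+k\,2^{D/(2k)}\varepsilon+L\varepsilon\Big).$$

**Main error bound.** The two theorems give our main result.

**THEOREM 3.** *Under (8), Algorithm 1 reads $O(N\ell)$ entries of $K$ outside the leaf diagonal blocks and uses $N\ell^2\operatorname{polylog}(N/\delta)$ operations, both in expectation. With probability at least $1-\delta$, its output has nested rank at most $(k+\theta)s$ and satisfies*
$$\boxed{\ \|K-\tilde K\|\le C\,\{c_{samp}+c_{nest}+\log_2(N/m)\}\,\varepsilon\ }\tag{9}$$
*where*
$$c_{samp}=\theta^{-1}\sqrt{N/\ell},\qquad c_{nest}=k\,\min\{\mu/\theta,\ N/m\}^{1/(2k)}.$$
*If $\ell\ge N/2$, the algorithm is deterministic and $c_{samp}$ can be omitted.*

**Special cases.** Part (a) below is the direct comparison with (2), and part (b) is the comparison with [9].

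**COROLLARY 4.**

*(a) Let the blocks $G_\alpha$ have coherence at most $\zeta$, and let $8N\zeta\Lambda\le\ell\le N$. With probability at least $1-\delta$, Algorithm 1 attains*
$$\|K-\tilde K\|\le C\big(\sqrt{N/\ell}+\sqrt{N\zeta/s}+L\big)\,\gamma\sigma_{s+1}(K)$$
*at nested rank at most $1.01s$. For $\ell\le\sqrt N$, the right side is $O(\sqrt{N/\ell})\,\gamma\sigma_{s+1}(K)$.*

*(b) From all entries of $K\in\mathcal C(s,\mu,\varepsilon)$, Algorithm 1 computes a matrix of nested rank at most $ks$ with error at most $C(k\min(\mu s,n)^{1/(2k)}+L)\varepsilon$. Without any coherence assumption, the error is $O(k\,n^{1/(2k)})\,\varepsilon$.*

*(c) Under (8), and with no limit on arithmetic, $O(N\ell)$ entries in expectation suffice for nested rank at most $ks$ and error at most $C(\sqrt{N/\ell}+k\min(\mu s,n)^{1/(2k)}+L)\varepsilon$, with probability at least $1-\delta$.*

The proofs are in §6.

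## 4. WORST-CASE RESULTS

Each term of (9) is forced by a different matrix. The first two bounds below apply to every nested approximation, however it is computed. The third applies to every output format.

**THEOREM 5.**

*(a) Let $0\le\theta<1$ and $\nu=\min(\mu,n)\ge16^k$. There is $K\in\mathcal C(s,\mu,\varepsilon)$ such that every $\tilde K$ of nested rank at most $(k+\theta)s$ satisfies*
$$\|K-\tilde K\|\ge\frac14\sqrt{\frac{1-\theta}{k+1}}\;\nu^{1/(2k)}\varepsilon.$$

*(b) Let $L\ge5$. There is $K\in\mathcal C(s,\mu,\varepsilon)$ such that every $\tilde K$ of nested rank at most $\sqrt N$ satisfies $\|K-\tilde K\|\ge(L-4)\varepsilon/12$.*

*(c) Let $\mu\ge2$. Suppose that a randomized adaptive algorithm reads at most $N\ell$ entries in expectation on every input. Then on some $K\in\mathcal C(s,\mu,\varepsilon)$, with probability at least $1/8$, its error is at least $(\sqrt{N/\ell}/57-1)\varepsilon$.*

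Adding a multiple of the identity changes neither (3) nor the nested rank. The examples can therefore be taken positive definite.

### 4.1 Discussion

**Optimality.** Fix $k$ and $\theta$, and suppose that $\mu\ge2$, $L\ge5$ and $(k+1)s\le\sqrt N$. Then the largest of the three lower bounds is within a constant factor of (9). If $\nu<16^k$ or $N/\ell$ is bounded, the corresponding term is covered by (b).

The dependence on the rank comes in steps. With no coherence assumption, rank $1.99s$ still loses a factor of order $n^{1/2}$, while rank $2s$ loses only $n^{1/4}$.

**The bound (2).** Take the matrix of part (a) with $s=k=1$, $m=2$, $\theta=0$, $\varepsilon=1$ and $\mu=N^{2/3}$. Its blocks have coherence at most $N^{-1/3}$ (§6.4), so $\ell=\lceil N^{3/4}\rceil$ meets the sampling condition for large $N$.

Add $cI$ and let $c\to\infty$. Then $\sigma_2(K)/\sigma_2(K(:,\alpha))\to1$ for every node, so $\gamma\sigma_2(K)\to\max_\alpha\sigma_2(G_\alpha)\le1$. The right side of (2) is thus $O(N^{1/8}\log N)$. However, every possible output of ASKIT has error $\Omega(N^{1/3})$.

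One step that fails in [12] is the passage from its equation (19) to (20). There the norm of two error blocks placed side by side is bounded by the larger of their norms. It can be $\sqrt2$ times as large, and this loss can recur at every level.

## 5. CONCLUSIONS

For each fixed $k$ and $\theta$, we have found the order of the best error of a nested treecode built from sampled entries, and an algorithm that attains it. The sampling error need not grow with the depth of the tree. Nesting has its own cost, which depends on the coherence and on the integer part of the ratio between the stored rank and $s$.

Two questions remain open. One is whether Corollary 4(c) can be achieved by a fast algorithm. The other is the exact dependence on $k$ when $k$ grows with $N$.

## 6. APPENDIX

Besides (4), the upper bounds use three published facts.

**Matrix Chernoff** [13]. Let independent positive semidefinite matrices of order at most $s$ have norms at most $R$ and expected sum $I$. Their sum is $\succeq I/2$ except with probability at most $se^{-1/(8R)}$.

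**Matrix Bernstein** [13]. Let $S_i$ be independent, mean-zero $s\times s$ matrices with $\|S_i\|\le R$. If $\|\sum\mathbb ES_iS_i^T\|$ and $\|\sum\mathbb ES_i^TS_i\|$ are at most $v$, then
$$\Pr\Big(\Big\|\sum S_i\Big\|\ge x\Big)\le2s\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

**Strong rank-revealing QR** [8]. For a $q\times s$ matrix $V$ with orthonormal columns, $O(qs^2\log q)$ operations find $s$ rows $\mathcal I$ with $\|V(\mathcal I,:)^{-1}\|^2\le1+4s(q-s)\le2q^2$.

### 6.1 Proof of Theorem 1

On dense levels, (i) follows from $\sigma_{s+1}(M_\alpha)\le\varepsilon$, and $F_\alpha=0$. Let $d$ be a sampled level. Then $\ell<N/2$, so $\ell\ge8\mu s\Lambda$.

*Local bases.* Write $G=G_\alpha$ and $U=U_\alpha$, with rows $u_i^T$. Each $i\in\alpha_j'$, $j\le d$, lies in $R_\alpha$ independently with probability $p(i)=p_j$. The matrix $\Gamma=\sum_ip(i)u_iu_i^T$ satisfies
$$\Gamma\succeq(\ell/N)I,\qquad\Gamma\succeq p_d\,U(\alpha',:)^TU(\alpha',:).$$
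By (3), $\|\Gamma^{-1/2}u_i\|^2\le\mu s/\ell\le1/(8\Lambda)$. The Chernoff bound gives $U(R_\alpha,:)^TU(R_\alpha,:)\succeq\Gamma/2$, except with probability $se^{-\Lambda}$.

Let $z$ be a unit vector with $W_\alpha^Tz=0$, and put $y=U^TGz$. Then $\|G(R_\alpha,:)z\|\le\sigma_{s+1}(G)\le\varepsilon$ and $\|Gz-Uy\|\le\varepsilon$. Hence $\|U(R_\alpha,:)y\|\le2\varepsilon$, and
$$p_d\|U(\alpha',:)y\|^2\le y^T\Gamma y\le8\varepsilon^2.$$
It follows that $\|M_\alpha z\|\le(\sqrt{8/p_d}+1)\varepsilon\le4\varepsilon/\sqrt{p_d}$.

Now write $M=M_\alpha$, $V=W_{\alpha'}$, $W=W_\alpha$ and $E=M-VV^TMWW^T$. Applying the last bound to both siblings gives
$$\|E\|\le\|M(I-WW^T)\|+\|(I-VV^T)M\|\le8\varepsilon/\sqrt{p_d}.\tag{10}$$

*Coupling.* Condition on $V$ and $W$. Let $X=V^TMW-B$ be the current error in Algorithm 2. Initially $X=-V(\mathcal I,:)^{-1}E(\mathcal I,\mathcal J)W(\mathcal J,:)^{-T}$, so $\|X\|\le2q^2\|E\|$.

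Consider round $t$, conditionally on the earlier rounds. The residual $Q=M-VBW^T$ equals $VXW^T+E$, and $V^TQW=X$. The new error is therefore
$$X^+=\sum_{i,j}S_{ij},\qquad S_{ij}=\big(1-\pi_{ij}^{-1}\mathbf 1_{(i,j)\in\Omega}\big)\,Q_{ij}\,v_iw_j^T.$$
Pairs with $\pi_{ij}=1$, $v_i=0$ or $w_j=0$ contribute nothing, and we omit them. Put $c=150\Lambda$ and $h=\|X\|+2^ta\|E\|$. If $h=0$ then $X^+=0$, so assume $h>0$. We have
$$|Q_{ij}|\,\|v_i\|\|w_j\|\le\|X\|\,\|v_i\|^2\|w_j\|^2+\|E\|(\|v_i\|^2+\|w_j\|^2)\le h\pi_{ij}/c,$$
so $\|S_{ij}\|\le h/c$.

Next, $\|w_j\|^2/\pi_{ij}\le c^{-1}\min\{\|v_i\|^{-2},2^ta\}$. For each $i$, this gives
$$\sum_j\frac{Q_{ij}^2\|w_j\|^2}{\pi_{ij}}\le\frac2c\Big(\sum_j\frac{(v_i^TXw_j)^2}{\|v_i\|^2}+2^ta\sum_jE_{ij}^2\Big)\le\frac2c\big(\|X\|^2+2^ta\|E\|^2\big)\le\frac{2h^2}c.$$
Since $\sum_iv_iv_i^T=I$, we obtain $\|\sum\mathbb ES_{ij}S_{ij}^T\|\le2h^2/c$. The other variance is bounded symmetrically. By the Bernstein bound,
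$$\|X^+\|\le h/4=\tfrac14\|X\|+\tfrac14\,2^ta\|E\|,$$
except with probability $2se^{-2\Lambda}$.

After all $J=\lceil\log_22q\rceil$ rounds,
$$\|X\|\le\Big(2q^24^{-J}+\sum_{t\ge1}4^{-t}2^ta\Big)\|E\|\le(1+a)\|E\|.$$
Thus $\|M-\hat M_\alpha\|\le3a\|E\|$. With $a=2^{d/4}$ and (10), this is at most $\eta_d$, which proves (i).

*Spreading.* Condition on steps 1 and 2, and assume (i). The matrix $H=M_\alpha-\hat M_\alpha$ has $\|H\|\le\eta_d$ and $\sigma_{2s+1}(H)\le\sigma_{s+1}(M_\alpha)\le\varepsilon$. Hence the random matrix (5) satisfies
$$\mathbb E\|\xi\|_F^2\le s\|H(:,\lambda)\|_F^2\le s(q_D\varepsilon^2+2s\eta_d^2).$$
For every $Y$ with $\|Y\|_F=1$, it also satisfies
$$\mathbb E\langle\xi,Y\rangle^2=s\sum_{i:\,v_i\ne0}\frac{(v_i^TYH(i,\lambda)^T)^2}{\|v_i\|^2}\le s\|YH(:,\lambda)^T\|_F^2\le s\eta_d^2.$$
These quantities bound $\operatorname{tr}\Sigma$ and $\|\Sigma\|$. The error of the mean estimate is $F_\alpha(:,\lambda)$, so (4) gives
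$$\|F_\alpha(:,\lambda)\|_F^2\le C_0s\Big(\frac{q_D\varepsilon^2}{t_d}+\frac{2s+\Lambda}{t_d}\,\eta_d^2\Big).$$
The first term in parentheses is at most $2^{d/4-D}(N/\ell)\varepsilon^2\le2^{d-D}\eta_d^2$. For the second, $2^D\le384\mu/\theta$ gives
$$\frac{2s+\Lambda}{t_d}\le\frac{3\cdot2^{d/4}}{8\mu}\le\frac{144}\theta\,2^{d-D}.$$
This proves (ii).

Finally, $ns\le N$. The failure probabilities of the three parts therefore sum to at most $2Ne^{-\Lambda}+2N^2e^{-2\Lambda}+N^2e^{-2\Lambda}<\delta$. ∎

### 6.2 Proof of Theorem 2

*Construction of $\mathcal Z_\alpha$.* Let $\alpha$ have children $\mathtt l,\mathtt r$ in its own stage. By (6) and the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,
$$z^TA_\alpha z\le z_{\mathtt l}^TA_{\mathtt l}z_{\mathtt l}+z_{\mathtt r}^TA_{\mathtt r}z_{\mathtt r}.$$
Thus the form $I-A_\alpha$ is positive definite on $\mathcal Z^0=\mathcal Z_{\mathtt l}\oplus\mathcal Z_{\mathtt r}$. On the last level of a stage, take $\mathcal Z^0=\{0\}$.

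The form is nondegenerate on $\mathcal Z^0$, so $\mathbb R^\alpha$ is the direct sum of $\mathcal Z^0$ and its orthogonal complement with respect to the form. Diagonalize the form on that complement, and adjoin the positive directions to $\mathcal Z^0$. The result is $\mathcal Z_\alpha$. By Sylvester's law of inertia, its codimension equals the number $\rho_\alpha$ of eigenvalues of $A_\alpha$ that are at least $1$.

The term $j=d$ of (6) shows that
$$\|T_\alpha z\|\le\tau_d\|z\|\qquad(z\in\mathcal Z_\alpha).\tag{11}$$

*Rank.* Let $\Delta_\alpha$ be defined like $A_\alpha$, with $F$ in place of $T$. We have $T_{\alpha_j}=W_{\alpha_j'}^TM_{\alpha_j}+F_{\alpha_j}$ and $2^{d-j}/\tau_j^2\le1/(4\varepsilon^2)$. The blocks $M_{\alpha_j}(:,\alpha)$ occupy disjoint rows of $G_\alpha$. Therefore
$$A_\alpha\preceq\frac{G_\alpha^TG_\alpha}{2\varepsilon^2}+2\Delta_\alpha.$$
By Weyl's inequality, the $(s+i)$th largest eigenvalue of $A_\alpha$ is at most $\frac12+2\operatorname{tr}\Delta_\alpha/i$. Hence $\rho_\alpha\le s+4\operatorname{tr}\Delta_\alpha$.

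The node $\alpha$ contains $2^{D-d}$ nodes of level $D$. So (ii) and (6) give
$$\rho_\alpha\le s+4\sum_{j=\underline d}^d\frac{C_1s\eta_j^2}{\theta\tau_j^2}\le s+\frac{\theta s}{49}\sum_{j=\underline d}^{\overline d}2^{-j/8}.\tag{12}$$

By (7), the spaces $\mathcal V_\alpha$ are nested, and
$$\mathcal V_\alpha=\sum_{j\le d}(\mathcal Z_{\alpha_j}^\perp+\mathcal Y_{\alpha_j})|_\alpha.$$
Within a stage, the spaces $\mathcal Z_{\alpha_j}^\perp|_\alpha$ increase with $j$, because each $\mathcal Z$ contains the spaces of its children. Each stage thus contributes only the space of its deepest ancestor. Since $\sum_{j\ge1}2^{-j/8}<12$,
$$\dim\mathcal V_\alpha\le ks+\frac{\theta s}4+\sum_je_j\le ks+\frac{3\theta s}4.$$

*Error by levels.* Define
$$f_d=\varepsilon+\eta_d+\max_{\alpha\text{ at level }d}\|\hat M_\alpha(I-P_\alpha)\|,\qquad\Phi_d=f_1+\dots+f_d.$$
By (i), $\|M_\alpha(I-P_\alpha)\|\le f_d$. Using also $\hat M_{\alpha'}=\hat M_\alpha^T$, we get $\|M_\alpha-P_{\alpha'}\hat M_\alpha P_\alpha\|\le2f_d$. The blocks $M_\alpha$ of one level have disjoint rows and disjoint columns. Hence
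$$\|K-\tilde K\|\le2\Phi_L.\tag{13}$$

*Levels $d\le D$.* Put $Q=\hat M_\alpha-W_{\alpha'}T_\alpha$. It is zero on dense levels. On sampled levels it equals $W_{\alpha'}\big(W_{\alpha'}^T(\hat M_\alpha-M_\alpha)-F_\alpha\big)$. In both cases, (i) and (ii) give $\|Q\|_F\le2\sqrt{C_1s/\theta}\,\eta_d$. Consequently
$$\sigma_{e_d+1}(Q)\le\frac{\|Q\|_F}{\sqrt{e_d+1}}\le\frac{2\sqrt{48C_1}}\theta\,2^{d/16}\eta_d\le\tau_d.$$
The range of $I-P_\alpha^0$ lies in $\mathcal Z_\alpha$. By the choice of $\mathcal Y_\alpha$ and (11),
$$\|\hat M_\alpha(I-P_\alpha)\|\le\sigma_{e_d+1}\big(\hat M_\alpha(I-P_\alpha^0)\big)\le\|T_\alpha(I-P^0_\alpha)\|+\sigma_{e_d+1}(Q)\le2\tau_d.$$
Summing a geometric series in each stage gives
$$\Phi_D\le C\Big(k\,2^{D/(2k)}\varepsilon+\theta^{-1}\sum_{d\le D}2^{d/16}\eta_d\Big).\tag{14}$$

*Levels $d>D$.* If such levels exist, then $2^D\ge192\mu/\theta$. Write $U=U_\alpha$. By (3), $\|U(\alpha',:)\|_F^2\le\mu s2^{-d}$. Therefore
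$$\chi:=\sigma_{e_d+1}(U(\alpha',:))\le\Big(\frac{\mu s2^{-d}}{e_d+1}\Big)^{1/2}\le\frac12\,2^{-(d-D)/4}.$$
Consider the vectors $z\perp\mathcal V^0_\alpha$ for which $U^TG_\alpha z$ is orthogonal to the $e_d$ leading right singular vectors of $U(\alpha',:)$, or to all of them if there are fewer. They form a subspace of codimension at most $e_d$ in $(\mathcal V_\alpha^0)^\perp$.

Let $z$ be a unit vector in this subspace. Extended by zeros, it is orthogonal to $\mathcal V_{\alpha_j}$ for every $j<d$. Hence $\|G_\alpha z\|\le\Phi_{d-1}+\|M_\alpha z\|$. By (3),
$$\|M_\alpha z\|\le\|U(\alpha',:)U^TG_\alpha z\|+\varepsilon\le\chi\,(\Phi_{d-1}+\|M_\alpha z\|)+\varepsilon.$$
Since $\chi\le1/2$, we get $\|M_\alpha z\|\le2\chi\Phi_{d-1}+2\varepsilon$. By the min–max principle, the same quantity bounds $\sigma_{e_d+1}(M_\alpha(I-P_\alpha^0))$.

Replacing $M_\alpha$ by $\hat M_\alpha$ adds at most $\varepsilon+\eta_d$. It follows that
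$$\Phi_d\le\big(1+2^{-(d-D)/4}\big)\Phi_{d-1}+4\varepsilon+2\eta_d.$$
The product $\prod_{i\ge1}(1+2^{-i/4})$ converges, so $\Phi_L\le C(\Phi_D+L\varepsilon+\sum_d\eta_d)$. Together with (13) and (14), this proves the theorem. ∎

**Unknown $\varepsilon$.** The algorithm uses $\varepsilon$ only through the common factor $\varepsilon^{-2}$ in the matrices $A_\alpha$. One may instead use twice the infimum of the values for which every $\rho_\alpha$ obeys the final bound in (12). This value is at most $2\varepsilon$, so (11) loses at most a factor of two. If the infimum is zero, take $\mathcal Z_\alpha=\ker A_\alpha$. This version also covers $\varepsilon=0$.

### 6.3 Proofs of Theorem 3 and Corollary 4

We have $\sum_d2^{d/16}\eta_d\le C\sqrt{N/\ell}\,\varepsilon$, and this sum vanishes when $\ell\ge N/2$. Also $2^D\le384\min(\mu/\theta,n)$. Theorems 1 and 2 now give the rank bound and (9).

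We next count entries. The dense levels require at most $\sum_{q_d\le\ell}Nq_d\le2N\ell$. If there are sampled levels, then $\ell\ge8\mu s\Lambda$, and the three steps cost as follows.

- In step 1, a column is evaluated only on the set $R_\alpha$ of its deepest sampled ancestor. We have $\mathbb E|R_\alpha|=\sum_jp_jq_j\le6\ell$.
- In step 2, a pair at level $d$ uses $O(\Lambda^2s^2+2^{-d/4}\Lambda sq_d)$ entries in expectation. There are $N/(2q_d)$ pairs, and $q_d>\ell$. The total is $O(N\Lambda^2s^2/\ell+N\Lambda s)=O(N\ell)$.
- Step 3 uses at most $N\sum_{d\le D}t_d=O(N\ell+ND\Lambda)$ entries. This is $O(N\ell)$, because $\theta\ge1/(2s)$ implies $D=O(\mu s)$.

For the arithmetic, each node requires factorizations of matrices with one dimension $q_d$ and the other $O(|R_\alpha|+\ell+sL)$. In particular, the construction of $\mathcal Z_\alpha$ takes place in $\operatorname{range}A_\alpha+(\mathcal Z^0)^\perp$, which has dimension $O(sL)$. Only $\mathcal Z_\alpha^\perp$ is stored.

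In Algorithm 2, the probabilities in each row are monotone in $\|w_j\|$. After one sort, $\Omega$ can be drawn by geometric skipping and rejection, in expected time $O(q\log q+\mathbb E|\Omega|)$. Each update costs $O(|\Omega|s+qs^2)$. These costs and those of (4) sum to $N\ell^2\operatorname{polylog}(N/\delta)$. This proves Theorem 3.

For Corollary 4(a), take $k=1$, $\theta=0.01$ and $\mu=N\zeta/s$. If $\ell\le\sqrt N$, then $\mu\le\ell\le N/\ell$ and $L=O(\sqrt{N/\ell})$.

For (b), take $\ell=N$ and $\theta=1/(2s)$, so that the rank is at most $ks$. The last claim uses $k\,n^{1/(2k)}\ge(L\ln2)/2$.

For (c), let $\hat K$ have exact leaf diagonal blocks and off-diagonal blocks $\hat M_\alpha$. By Theorem 1(i), $\|K-\hat K\|\le C(\sqrt{N/\ell}+L)\varepsilon$. Among symmetric matrices of nested rank at most $ks$ with these diagonal blocks, choose $\tilde K$ whose distance to $\hat K$ is within $\varepsilon$ of the infimum. If $K^*$ is the matrix from (b), then
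$$\|K-\tilde K\|\le2\|K-\hat K\|+\|K-K^*\|+\varepsilon.\qquad∎$$

### 6.4 Proof of Theorem 5

By scaling, each part need only be proved for one value of $\varepsilon$.

**(a)** Let $b$ be the largest integer with $4(k+1)2^{kb}\le\nu$. Since $4(k+1)2^k\le16^k\le\nu$, we have $b\ge1$ and $2^{b/2}\ge\nu^{1/(2k)}/4$. Put $d_i=1+ib$ for $0\le i\le k$, and $g=d_k$. Then $2(k+1)2^g\le\nu$, so $g\le L$ and $q_g\ge2(k+1)s$.

Let $h=\lfloor q_g/((k+1)s)\rfloor$, so that $1/h\le2(k+1)s/q_g\le\mu s/N$. Choose $E_0,\dots,E_k\in\mathbb R^{q_g\times s}$ whose $(k+1)s$ columns are normalized indicators of disjoint sets of size $h$. For $\alpha$ at level $d\le g$, let $E_{i,\alpha}$ consist of $2^{g-d}$ stacked copies of $2^{(d-g)/2}E_i$. Its columns are orthonormal.

Define $K$ by
$$M_\alpha=2^{b/2}E_{i,\alpha'}E_{i,\alpha}^T\qquad\text{for }\alpha\text{ at level }d_i,$$
with all other entries zero. For $\alpha$ at level $d\le g$, padding the left factors with zeros gives
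$$G_\alpha=\sum_{i:\,d_i\le d}2^{(b+d_i-d)/2}\,E_{i,\alpha_{d_i}'}E_{i,\alpha}^T.$$
The columns of the left factors have disjoint supports, and so do those of the right factors. This sum is therefore an SVD. Every coefficient except the last is at most $1$.

Take $U_\alpha$ to be the last left factor. Then (3) holds with $\varepsilon=1$. A node below level $g$ uses the matrix $U$ of its level-$g$ ancestor, padded with zeros. Every orthonormal family in the range of any $G_\alpha$ has squared row norms at most $1/h$, which is the coherence bound used in §4.1.

Now let $\tilde K$ have nested spaces $\mathcal V_\alpha$ of dimension at most $(k+\theta)s$, with projectors $P_\alpha$. Fix $\alpha$ at level $d_i$, and let $\Pi=\bigoplus_\lambda(I-P_\lambda)$, where $\lambda$ runs over the level-$g$ nodes in $\alpha$. By nesting, $\tilde K(\alpha',\alpha)\Pi=0$. Hence
$$\|K-\tilde K\|^2\ge\|M_\alpha\Pi\|^2\ge\frac{2^b}s\|\Pi E_{i,\alpha}\|_F^2=\frac{2^b}s\operatorname*{avg}_{\lambda\subseteq\alpha}\|(I-P_\lambda)E_i\|_F^2.$$
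Average over the nodes $\alpha$ at level $d_i$, and sum over $i$. For every $\lambda$,
$$\sum_i\|(I-P_\lambda)E_i\|_F^2\ge(k+1)s-\dim\mathcal V_\lambda\ge(1-\theta)s.$$
We conclude that $(k+1)\|K-\tilde K\|^2\ge(1-\theta)2^b$, which proves (a).

**(b)** Let $g=\lceil L/4\rceil-1$. For $\alpha$ at level $d\le g$, set $M_\alpha=2^{d-g}\,\mathbf 1\mathbf 1^T\otimes I_{q_g}$, where $\mathbf 1\in\mathbb R^{2^{g-d}}$. All other entries are zero. For such nodes,
$$\|G_\alpha\|^2\le\sum_{j\le d}\|M_{\alpha_j}(:,\alpha)\|^2=\sum_{j\le d}2^{j-d}<2.$$
Deeper nodes inherit this bound. Thus (3) holds with $\varepsilon=\sqrt2$ and empty $U_\alpha$.

Let $\tilde K$ have nested rank at most $\sqrt N$. View its level-$g$ spaces as subspaces of $\mathbb R^{q_g}$. Their dimensions sum to at most $2^g\sqrt N<q_g$, so some $z\ne0$ is orthogonal to all of them. Put $x=\mathbf 1\otimes z\in\mathbb R^N$.

Then $Kx=gx$ and $\tilde Kx=\tilde K_0x$, where $\tilde K_0$ is the block diagonal part of $\tilde K$ at level $g$. The corresponding part of $K$ is zero, so $\|\tilde K_0\|\le\|K-\tilde K\|$. Therefore $g\le2\|K-\tilde K\|$. Since $g\ge(L-4)/4$, this proves (b).

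**(c)** Let $q=N/2$, $a=(8\ell)^{-1/2}$ and $\varepsilon=5\sqrt q$. Take
$$K=\begin{bmatrix}0&M^T\\M&0\end{bmatrix},\qquad M=a\mathbf 1x^T+Z,$$
where $x$ is uniform in $\{\pm1\}^q$ and $Z$ has independent standard normal entries. The bound $\Pr(\|Z\|>2\sqrt q+u)\le e^{-u^2/2}$ [5] gives $\|Z\|\le\varepsilon$, except with probability $e^{-9/2}$. On that event (3) holds, with $U_\alpha$ equal to $\mathbf 1/\sqrt q$ or $x/\sqrt q$ on the half opposite to $\alpha$.

Let $n_j$ be the number of distinct entries read from column $j$ of $M$, so that $\sum_j\mathbb En_j\le2q\ell$. Given $x$, compare the law of the algorithm's transcript with its law after $x_j$ is flipped. By the chain rule, their relative entropy is $2a^2\mathbb E[n_j\mid x]$. By Pinsker's inequality, their total variation distance is at most $a\sqrt{\mathbb E[n_j\mid x]}$.

By Jensen's inequality, any estimate of $x$ therefore has an expected fraction of wrong signs at least
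$$\tfrac12\big(1-a\sqrt{2\ell}\big)=\tfrac14.$$
So with probability at least $1/7$, at least $q/8$ signs are wrong.

Apply this to the signs of the column sums of the output block $\tilde M$. Each wrong sign gives an entry of $q^{-1/2}\mathbf 1^T(\tilde M-a\mathbf 1x^T)$ of magnitude at least $a\sqrt q$. With probability at least $1/7-e^{-9/2}>1/8$, we thus have both $K\in\mathcal C(s,\mu,\varepsilon)$ and
$$\|K-\tilde K\|\ge\frac{aq}{\sqrt8}-\varepsilon\ge\Big(\frac{\sqrt{N/\ell}}{57}-1\Big)\varepsilon.$$
Averaging over $K$ gives a fixed input with the stated property. ∎
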